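\documentclass[11pt,letterpaper,fleqn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\model}[1]{\ensuremath{\lambda\texttt{DD-O-#1}}}
\newcommand{\nucx}{\model{NUCX}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}[1]{\B^{{#1}\to 1}}
\newcommand{\uu}{\mathsf{u}}
\newcommand{\xx}{\mathsf{x}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\bu}{{\bullet}}
\newcommand{\semb}[1]{\llbracket#1\rrbracket}
\DeclareMathOperator{\can}{can}
\DeclareMathOperator{\mk}{mk}

\title{Canonicity of Reduced \nucx{} Graphs:\\ A Proof By Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the canonicity theorem of Thibault and
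Ghorbal for \nucx{}, a decision diagram that combines useless, canalizing and
xor variables with negation. Uniqueness is among \emph{reduced} graphs:
negations are normalized, and ties between edge letters are broken by any fixed
rule that commutes with negation. It fails without such conventions. The proof
counts the reduced graphs of a function. This number is $1$ in arity zero, is
unchanged by a letter, and is multiplicative at a node. Existence, uniqueness
and invariance by negation thus come from one induction, in which no reduction
procedure appears.
\end{abstract}

\section*{Introduction}

Reduced ordered Binary Decision Diagrams (BDDs) owe much of their usefulness to
canonicity: once the variables are ordered, a Boolean function has exactly one
diagram~\cite{Bryant}. This property must be proved again whenever reduction
rules are added, since the rules may compete with each other and with
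complement edges.

Thibault and Ghorbal~\cite{TG} describe reduction rules as operators on Boolean
functions, recorded by letters on the edges. Their most expressive model,
\nucx{}, has six such letters and a symbol $\bullet$ for negation. Their main
result~\cite[Theorem~3]{TG} is that each function has a unique graph in which
no node tests a useless, canalizing or xor variable, and that negating the
function changes only a $\bullet$ on the top edge. They write out an argument
for a model without xor or negation, based on a recursive reduction operator.
For \nucx{} they report that this operator is considerably more complicated,
and refer to a Coq formalization.

We prove the theorem without normalizing any graph and without comparing two
graphs. Let $r(f)$ be the number of reduced graphs of $f$ that do not start with
$\bullet$. Whether $r(f)$ is $0$ or $1$ depends on how negations travel through
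the letters, but we never need to know which. The total number of reduced graphs
of $f$ is $r(f)+r(\neg f)$, and this sum satisfies a recurrence whose only
solution is $1$.

The paper contributes the following.
(I)~The counting proof of canonicity for reduced graphs, valid for every
tie-breaking rule that commutes with negation (Section~\ref{sec:canon}). It needs
only the definitions of Sections~\ref{sec:prelim} and~\ref{sec:graphs}.
(II)~As a consequence, the correctness of the reduction operator
of~\cite[Appendix~A]{TG} extended by one line for xor
(Section~\ref{sec:operator}).
(III)~As a second consequence, a description of all graphs, reduced or not, in
which no node tests a useless, canalizing or xor variable
(Section~\ref{sec:all}).

\begin{remark}\label{rem:literal}
The statement of \cite[Theorem~3]{TG} mentions only the condition on nodes.
Taken alone, this condition does not give uniqueness: the graphs
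$\uu\,\blacksquare$, $\cc_{10}\,\blacksquare$ and $\bu\bu\,\uu\,\blacksquare$ have
no internal node and denote the same function. The statement must be read with
the two conventions set up earlier in that paper, namely a fixed priority
between letters \cite[Section~2.2]{TG} and the normalization of $\bullet$
\cite[Section~3]{TG}. We make both explicit. Section~\ref{sec:all} shows exactly
what freedom remains when they are dropped.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

We mostly follow the notation of~\cite{TG}. Let $\B=\{0,1\}$, and let $\F{n}$ be
the set of functions from $\B^n$ to $\B$. The constant functions of any arity are
written $0$ and $1$.

\begin{definition}[Shannon Operator]
For $g,h\in\F{n}$, the function $g\star h\in\F{n+1}$ sends
$(x_0,x_1,\dots,x_n)$ to $g(x_1,\dots,x_n)$ if $x_0=0$, and to
$h(x_1,\dots,x_n)$ if $x_0=1$.
\end{definition}

Every function of positive arity is $g\star h$ for exactly one pair $(g,h)$, its
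\emph{cofactors}.

\begin{definition}[Letters]
The alphabet is $\Delta=\{\uu,\xx,\cc_{00},\cc_{01},\cc_{10},\cc_{11}\}$. Each
letter $\ell$ names an operator $\delta_\ell:\F{n}\to\F{n+1}$. For $t\in\{0,1\}$,
\[
\delta_\uu g=g\star g,\qquad \delta_\xx g=g\star\neg g,\qquad
\delta_{\cc_{1t}}g=g\star t,\qquad \delta_{\cc_{0t}}g=t\star g .
\]
The letter $\ell$ \emph{fits} $f$ if $f=\delta_\ell g$ for some $g$. The first
variable of $f$ is \emph{useless} if $\uu$ fits $f$, a \emph{xor variable} if
$\xx$ fits $f$, and \emph{canalizing} if one of the other four letters fits $f$.
\end{definition}

Each $\delta_\ell$ is injective, since $g$ can be read off as a fixed cofactor of
$\delta_\ell g$. Put $\uu_\bullet=\uu$, $\xx_\bullet=\xx$,
$(\cc_{b0})_\bullet=\cc_{b1}$ and $(\cc_{b1})_\bullet=\cc_{b0}$. Negating a
function negates its two cofactors, so
\begin{equation}\label{eq:neg}
\neg(g\star h)=(\neg g)\star(\neg h),\qquad
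\neg(\delta_\ell g)=\delta_{\ell_\bullet}(\neg g).
\end{equation}

\section{Ordered Functional Decision Diagrams}\label{sec:graphs}

\subsection{Syntax and Semantics}

\begin{definition}[\nucx]
A \emph{graph} is a finite term
\[
\phi\ ::=\ \blacksquare\ \mid\ \square\ \mid\ \bu\phi\ \mid\ \ell\,\phi\ \mid\
\phi\diamond\phi\qquad(\ell\in\Delta).
\]
The terminals $\blacksquare$ and $\square$ have arity zero and denote $0$ and $1$.
The symbol $\bullet$ keeps the arity, while $\ell$ and $\diamond$ raise it by one.
The operands of $\diamond$ must have equal arities. The other graphs denote
\[
\semb{\bu\phi}=\neg\semb{\phi},\qquad
\semb{\ell\,\phi}=\delta_\ell\semb{\phi},\qquad
\semb{\phi\diamond\psi}=\semb{\phi}\star\semb{\psi}.
\]
\end{definition}

We call $\phi$ a graph \emph{of} $\semb{\phi}$. Its \emph{head} is its outermost
symbol, and its \emph{subgraphs} are its subterms, including itself. To draw it,
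one writes consecutive unary symbols as a word on an edge and merges equal
subgraphs. Unfolding the drawing gives back the term, so nothing is lost by
working with terms. The condition on nodes in~\cite[Theorem~3]{TG} reads:
\begin{itemize}
\item[(D)] for every subgraph $\psi$ with head $\diamond$, no letter fits
$\semb{\psi}$.
\end{itemize}

\subsection{Negation}

Negations are normalized by the four rules of~\cite[Section~3]{TG}. They preserve
the function denoted, by~\eqref{eq:neg}.
\begin{equation}\label{eq:rules}
\square\to\bu\blacksquare,\qquad
\bu\bu\phi\to\phi,\qquad
\ell\,\bu\phi\to\bu\,\ell_\bullet\,\phi,\qquad
(\bu\phi)\diamond\psi\to\bu(\phi\diamond\bu\psi).
\end{equation}
A graph is \emph{normal} if no rule applies to any of its subgraphs, and
\emph{regular} if its head is not $\bullet$. Excluding the four left-hand sides
leaves the following grammar for the regular normal graphs $\rho$ and the normal
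graphs $\nu$:
\begin{equation}\label{eq:grammar}
\rho\ ::=\ \blacksquare\ \mid\ \ell\,\rho\ \mid\ \rho\diamond\nu,
\qquad\qquad \nu\ ::=\ \rho\ \mid\ \bu\rho .
\end{equation}
In particular, there are finitely many normal graphs of each arity.

\subsection{Reduced Graphs}

Several letters may fit the same function, and one of them has to be preferred.
Put ${\diamond_\bullet}={\diamond}$.

\begin{definition}[Typing]
A \emph{typing} gives each function $f$ of positive arity a \emph{type}
$\tau(f)\in\Delta\cup\{\diamond\}$ such that
\begin{itemize}
\item[\textup{(T1)}] $\tau(f)$ is a letter that fits $f$ if there is one, and is
$\diamond$ otherwise;
\item[\textup{(T2)}] $\tau(\neg f)=\tau(f)_\bullet$.
\end{itemize}
\end{definition}

The \emph{standard typing} takes the first case that applies in the list
\begin{equation}\label{eq:standard}
\tau(g\star h)=
\begin{cases}
\uu & \text{if } h=g,\\
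\xx & \text{if } h=\neg g,\\
\cc_{1t} & \text{if $h$ is the constant $t$},\\
\cc_{0t} & \text{if $g$ is the constant $t$},\\
\diamond & \text{otherwise}.
\end{cases}
\end{equation}
It satisfies (T1) by the definition of the letters. Negating both $g$ and $h$
selects the same case and flips $t$, which is (T2). For the same reasons, any
other order of the first four cases gives a typing.

\begin{definition}[Reduced Graph]
Given a typing $\tau$, a graph is \emph{reduced} if it is normal and each of its
regular subgraphs $\psi$ of positive arity has head $\tau(\semb{\psi})$.
\end{definition}

By (T1), this asks precisely that the graph satisfy (D), that it be normal, and
that it use the preferred letter wherever several letters fit.

\begin{example}[Running Example]\label{ex:run}
The majority of $x_0,x_1,x_2$ has cofactors $x_1\wedge x_2$ and $x_1\vee x_2$,
so its type is $\diamond$. For the standard typing,
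$(\cc_{00}\,\xx\,\blacksquare)\diamond(\cc_{11}\,\xx\,\blacksquare)$ is a reduced
graph of this function.
\end{example}

\section{Canonicity}\label{sec:canon}

\begin{theorem}[Canonicity of \nucx]\label{thm:canon}
Fix any typing. Every Boolean function $f$ has exactly one reduced graph
$\can(f)$. No $\diamond$ node of $\can(f)$ introduces a useless, canalizing or xor
variable. The graph $\can(\neg f)$ is obtained from $\can(f)$ by adding or
deleting a leading $\bullet$.
\end{theorem}

\begin{proof}
Let $r(f)$ be the number of regular reduced graphs of $f$. By~\eqref{eq:grammar},
the other reduced graphs of $f$ are the $\bu\rho$ with $\rho$ a regular reduced
graph of $\neg f$. The number of reduced graphs of $f$ is therefore
\[
N(f)=r(f)+r(\neg f)=N(\neg f).
\]
We show that $N(f)=1$ by induction on the arity. In arity zero the only regular
reduced graph is $\blacksquare$, and it denotes exactly one of $f$ and $\neg f$.
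Now let $f$ have positive arity. Every regular reduced graph of $f$ has head
$\tau(f)$.

\textbf{Case 1.} The type of $f$ is a letter $\ell$, say $f=\delta_\ell g$. As
$\delta_\ell$ is injective, the regular reduced graphs of $f$ are exactly the
$\ell\,\rho$ with $\rho$ a regular reduced graph of $g$. Thus $r(f)=r(g)$. The
same applies to $\neg f=\delta_{\ell_\bullet}(\neg g)$, whose type is
$\ell_\bullet$ by (T2). Hence
\[
N(f)=r(g)+r(\neg g)=N(g)=1 .
\]

\textbf{Case 2.} The type of $f=g\star h$ is $\diamond$. As cofactors are unique,
the regular reduced graphs of $f$ are exactly the $\rho\diamond\nu$ with $\rho$ a
regular reduced graph of $g$ and $\nu$ any reduced graph of $h$. Thus
$r(f)=r(g)N(h)$. The same applies to $\neg f=(\neg g)\star(\neg h)$, whose type
is $\diamond$ by (T2). Hence
\[
N(f)=r(g)N(h)+r(\neg g)N(\neg h)=N(g)N(h)=1 .
\]

This proves existence and uniqueness. The claim on $\diamond$ nodes holds by (T1).
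Finally, $r(f)+r(\neg f)=1$ says that one of $f$ and $\neg f$ has a regular
reduced graph $\rho$, and then the reduced graph of the other is $\bu\rho$.
\end{proof}

\begin{remark}
Condition \textup{(T2)} cannot be omitted. If the unary functions $x_0$ and
$\neg x_0$ were given the types $\cc_{11}$ and $\cc_{01}$, as \textup{(T1)} allows,
then $\cc_{11}\,\blacksquare$ and $\bu\,\cc_{01}\,\blacksquare$ would both be reduced
graphs of $x_0$.
\end{remark}

\begin{remark}\label{rem:general}
The proof never asks which letter $\ell$ is. It holds word for word for any finite
alphabet of injective operators $\F{n}\to\F{n+1}$ with an involution
$\ell\mapsto\ell_\bullet$ satisfying~\eqref{eq:neg}. Such an alphabet always has a
typing: choose $\tau(f)$ according to \textup{(T1)} when $f(0,\dots,0)=0$, and
extend by \textup{(T2)}. Removing $\xx$ from $\Delta$ gives the canonicity of
reduced \model{NUC} graphs \cite[Theorem~2]{TG}.
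\end{remark}

\section{Normalization}

The proof of canonicity is complete. This section draws two consequences, which
connect reduced graphs with the syntactic viewpoint of~\cite{TG}. We use the
standard typing throughout.

Write $\overline{\phi}$ for $\bu\phi$ if $\phi$ is regular, and for $\psi$ if
$\phi=\bu\psi$. Theorem~\ref{thm:canon} gives $\can(\neg f)=\overline{\can(f)}$.
Let $\blacksquare_n$ be $\blacksquare$ preceded by $n$ letters $\uu$. This graph is
reduced, so in arity $n$ we have $\can(0)=\blacksquare_n$ and
$\can(1)=\bu\blacksquare_n$. We call these the \emph{constant graphs}.

\subsection{The Reduction Operator}\label{sec:operator}

The constructor below is that of~\cite[Appendix~A]{TG}, with line~(ii) added. For
$\rho$ regular and $\phi$ of the same arity $n$, take the first line that applies:
\[
\mk(\rho,\phi)=\left\{
\begin{array}{l@{\qquad}l@{\qquad}l}
\uu\,\rho & \text{if } \phi=\rho, & \text{(i)}\\
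\xx\,\rho & \text{if } \phi=\bu\rho, & \text{(ii)}\\
\cc_{11}\,\rho & \text{if } \phi=\bu\blacksquare_n, & \text{(iii)}\\
\cc_{10}\,\rho & \text{if } \phi=\blacksquare_n, & \text{(iv)}\\
\bu\,\cc_{01}\,\psi & \text{if } \rho=\blacksquare_n \text{ and } \phi=\bu\psi,
  & \text{(v)}\\
\cc_{00}\,\phi & \text{if } \rho=\blacksquare_n, & \text{(vi)}\\
\rho\diamond\phi & \text{otherwise}. & \text{(vii)}
\end{array}\right.
\]
Extend it by $\mk(\bu\rho,\phi)=\overline{\mk(\rho,\overline{\phi})}$. The
reduction operator is
\[
[\blacksquare]=\blacksquare,\quad [\square]=\bu\blacksquare,\quad
[\bu\phi]=\overline{[\phi]},\quad
[\phi\diamond\psi]=\mk([\phi],[\psi]),\quad
[\ell\,\phi]=\mk([\psi_0],[\psi_1]),
\]
where $(\psi_0,\psi_1)$ is $(\phi,\phi)$, $(\phi,\bu\phi)$, $(\phi,\can(t))$ or
$(\can(t),\phi)$ according as $\ell$ is $\uu$, $\xx$, $\cc_{1t}$ or $\cc_{0t}$.

\begin{proposition}[Correctness of Reduction]\label{prop:operator}
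For the standard typing, $[\phi]=\can(\semb{\phi})$ for every graph $\phi$. Hence
$[\cdot]$ is idempotent, its fixed points are the reduced graphs, and every
function is denoted by exactly one fixed point.
\end{proposition}

\begin{proof}
It suffices to show that $\mk(\can(g),\can(h))=\can(g\star h)$. The statement then
follows by induction on the arity and, for a given arity, on the number of leading
symbols $\bullet$.

Suppose that $\can(g)$ is regular, so that $g\ne1$. By Theorem~\ref{thm:canon},
the tests (i)--(iv) mean $h=g$, $h=\neg g$, $h=1$ and $h=0$, and the test
$\rho=\blacksquare_n$ means $g=0$. These are the tests of~\eqref{eq:standard}, in
the same order. So on each line except (v), the output is a normal graph of
$g\star h$ with head $\tau(g\star h)$ and reduced operands. On line~(v), $g\star h$
has type $\cc_{00}$, and $\cc_{01}\,\psi$ denotes its negation, which has type
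$\cc_{01}$. In all cases the output is a reduced graph of $g\star h$, hence equals
$\can(g\star h)$.

If $\can(g)$ is not regular, then $\can(\neg g)$ is, and the output is
$\overline{\can((\neg g)\star(\neg h))}=\can(g\star h)$.
\end{proof}

\subsection{Dropping The Conventions}\label{sec:all}

We now consider all graphs that satisfy (D). The typing turns out to make a choice
only for the functions $0$, $1$, $x_0$ and $\neg x_0$.

\begin{lemma}\label{lem:ties}
If two distinct letters fit $g\star h$, then $g$ and $h$ are constant.
\end{lemma}

\begin{proof}
The letters form three pairs: $\uu,\xx$ require $h\in\{g,\neg g\}$;
$\cc_{10},\cc_{11}$ require $h$ constant; $\cc_{00},\cc_{01}$ require $g$ constant.
The two letters of a pair exclude each other, and any two of the three requirements
make both cofactors constant.
\end{proof}

Write $\phi\approx\psi$ if $\psi$ can be reached from $\phi$ by a sequence of the
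following replacements of subgraphs: a rule of~\eqref{eq:rules}, in either
direction; or an exchange of $\ell\,\kappa$ for $\ell'\kappa'$, where $\kappa$ and
$\kappa'$ are constant graphs and $\semb{\ell\,\kappa}=\semb{\ell'\kappa'}$.

\begin{proposition}\label{prop:all}
Two graphs satisfying \textup{(D)} denote the same function if and only if they are
related by $\approx$.
\end{proposition}

\begin{proof}
The replacements preserve the function denoted. For the converse, we first note that
\begin{itemize}
\item[(a)] $\bu\can(g)\approx\can(\neg g)$;
\item[(b)] $\ell\can(g)\approx\can(\delta_\ell g)$ if $\delta_\ell g$ has type $\ell$;
\item[(c)] $\can(g)\diamond\can(h)\approx\can(g\star h)$ if $g\star h$ has type
$\diamond$.
\end{itemize}
Indeed, (a) follows from Theorem~\ref{thm:canon} and $\bu\bu\phi\to\phi$. If
$\can(g)$ is regular, the left-hand sides of (b) and (c) are already reduced. If
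$\can(g)=\bu\rho$, then \eqref{eq:rules} and (a) turn them into
$\bu\,\ell_\bullet\,\rho$ and $\bu(\rho\diamond\can(\neg h))$, which are reduced by
(T2).

Let $\phi$ be a graph of $f$ satisfying (D). We prove $\phi\approx\can(f)$ by
structural induction. For the terminals this follows from
$\square\to\bu\blacksquare$. Otherwise the operands of the head of $\phi$ satisfy
(D), so we may replace them by their reduced graphs. If the head is $\bullet$, apply
(a). If it is $\diamond$, then $f$ has type $\diamond$ by (D), and (c) applies. If it
is the letter $\tau(f)$, apply (b). There remains $\ell\can(g)$ with
$\ell\ne\ell':=\tau(f)$. Write $f=\delta_{\ell'}g'$. By Lemma~\ref{lem:ties}, $g$ and
$g'$ are constant, so $\ell\can(g)\approx\ell'\can(g')$, and (b) applies again.
\end{proof}

Thus (D) alone determines a graph up to the placement of negations and the spelling
of the edges that lead to a terminal. For instance,
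$(\cc_{00}\,\cc_{11}\,\blacksquare)\diamond(\cc_{11}\,\cc_{00}\,\square)$ satisfies (D).
It becomes the graph of Example~\ref{ex:run} through
$\cc_{11}\,\blacksquare\approx\xx\,\blacksquare$ and
$\cc_{00}\,\square\approx\cc_{00}\,\bu\blacksquare\approx\xx\,\blacksquare$.

\section{Related Work}

The closest work is~\cite{TG}. The model, the canonicity theorem, the
identities~\eqref{eq:neg}, the rules~\eqref{eq:rules} and the constructor without
its xor line all come from that paper. Its written argument, for \model{UC}, has
four stages: define the reduction operator, show that it is idempotent, compare two
fixed points according to their heads, and argue that the order of the rules lets
the operator detect every special variable. The proof of Theorem~\ref{thm:canon}
has none of these stages, and it covers negation and xor. The properties of the
operator follow afterwards, when canonicity is available to interpret its tests.
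We have not examined the Coq development, whose priority between letters may differ
from~\eqref{eq:standard}. This is one reason for allowing any typing. The size
bounds of~\cite{TG} are not considered here.

Several of our ingredients are classical. Proving canonicity by induction through
cofactors goes back to Bryant~\cite{Bryant}. Describing a reduced diagram by the
subfunctions at its nodes, as our typing does, is the approach of Sieling and
Wegener~\cite{SW} and of Knuth~\cite[Section~7.1.4]{Knuth}. Keeping one edge of each
node regular, so that exactly one of $f$ and $\neg f$ has a regular diagram, is the
usual convention for complement edges~\cite{MB,BRB,MIY}. In an ordinary BDD with
regular left edges, that function is the one vanishing at $(0,\dots,0)$. This
shortcut is not available for \nucx{}: the reduced graphs $\xx\,\blacksquare$ and
$\cc_{01}\,\xx\,\blacksquare$ are both regular, yet their values at the origin differ.
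What we add is to take $r(f)+r(\neg f)=1$ as the whole induction hypothesis, so that
the sign of the top edge is never computed. We are not aware of an earlier proof of
the theorem in this form.

Other structures combine edge labels with negation. CESRBDDs~\cite{CESR} and
RexBDDs~\cite{Rex} attach one reduction rule to an edge, whereas \nucx{} attaches a
word, so their canonicity theorems concern different objects. Gan et
al.~\cite{XBDD} prove uniqueness for the diagrams that their procedure generates
with per-edge input flips, by showing that the node constructor rebuilds an edge
from its cofactors. Quist et al.~\cite{LIMDD} prove canonicity for diagrams labeled
by certain matrix groups, using five reduction rules and a choice of orbit
representatives. In these last two settings a nontrivial label may fix a function.
Negation never does, and we make no claim that the count extends to them.

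\section*{Conclusion}

Once negations are normalized and ties are broken in a way that commutes with
negation, the canonicity of \nucx{} comes down to two identities: $N(f)=N(g)$ when
$f=\delta_\ell g$ has type $\ell$, and $N(f)=N(g)N(h)$ when $f=g\star h$ has type
$\diamond$. By Remark~\ref{rem:general}, further injective letters can be added,
together with their conjugates under negation, with no change to the proof.

\end{document}
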